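# Exact Existence Conditions for Quasiequilibrium Problems with Continuous Semialgebraic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of finding $(z_0,x_0)\in B(z_0,x_0)\times A(z_0,x_0)$ with $A(z_0,x_0)\cap P(z_0,x_0)=\emptyset$. The underlying sets are compact and convex, $A$ is continuous with closed convex values, and $B$ is acyclic. Of $P$ we assume only that it has open lower sections and that $x\notin\operatorname{co}P(z,x)$. Such a problem may have no solution, and we ask which constraint maps guarantee one. A tangent cone condition is sufficient in locally convex spaces. It is also necessary if $A$ is a finite-dimensional semialgebraic map of $z$ alone and all maps $B$ are allowed. The main result concerns one fixed map $A$, without the variable $z$, which is semialgebraic, nondegenerate and has full-dimensional values in $\mathbb R^n$. For $n\ge3$, solvability for all $P$ is equivalent to a condition that combines the Brouwer degree with a boundary inequality. For $n=2$ the equivalence fails.

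**Keywords** Quasiequilibrium problems · Ky Fan inequality · Open lower sections · Brouwer degree · Semialgebraic maps

## 1 Introduction

Let $E$ and $K$ be nonempty compact convex subsets of locally convex Hausdorff spaces $Z$ and $X$. Given set-valued maps $A,P:E\times K\to2^K$ and $B:E\times K\to2^E$, put
$$M=\{(z,x)\in E\times K:\ z\in B(z,x),\ x\in A(z,x)\}.$$

Problem (Q): Find $(z_0,x_0)\in M$ such that $A(z_0,x_0)\cap P(z_0,x_0)=\emptyset$.

The scalar quasiequilibrium problem corresponds to $P(z,x)=\{\eta:\varphi(z,x,\eta)<0\}$. The set-valued vector Problem $(\mathrm P_\alpha)$ of Sach and Tuan (Ref. [1]) corresponds to $P(z,x)=\{\eta:(F(z,x,\eta),C(z,x,\eta))\notin\alpha\}$.

We call $P$ *admissible* if it has open lower sections and $x\notin\operatorname{co}P(z,x)$ for all $(z,x)\in M$. The model is $P(x)=\{\eta:\varphi(x,\eta)<0\}$ for a *Ky Fan function* $\varphi$, i.e., one that is upper semicontinuous in $x$, quasiconvex in $\eta$ and zero on the diagonal (Ref. [2]).

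Ref. [1] gives two kinds of existence results for acyclic $B$. Its Theorem 3.2 allows any continuous $A$ with closed convex values, but needs $P$, or an auxiliary map replacing it, to have an open graph. Its Theorem 4.1 allows any admissible $P$, but needs $A$ to have open lower sections and $M$ to be closed. The same division separates the equilibrium theorems of Refs. [3] and [4]. The weak halves of the two sets of hypotheses cannot simply be combined (Example 3.1). This raises the question: *for which continuous maps $A$ does the conclusion of Theorem 4.1 of Ref. [1] hold for all admissible $P$?*

The results known to us for such maps add a hypothesis that involves $P$. In Ref. [5] and in [Ref. [6], Theorem 2.2], the set where $A\cap P$ is nonempty must be open. In Ref. [7], $A\cap P$ must be lower semicontinuous. The closest work is that of Castellani, Giuli and Pappalardo (Ref. [8]). They require this lower semicontinuity only on the boundary of $M$, and they derive it in several cases in which $P$ has open values. For infinite-dimensional results without upper semicontinuity of $A$, see Ref. [9]. All these conditions are sufficient ones.

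We give conditions on the constraints alone, and we construct counterexamples to prove that they are necessary.

In Sect. 3 a tangent cone condition (T) is shown to be sufficient in locally convex spaces. If $A$ is a finite-dimensional semialgebraic map of $z$ alone, (T) is equivalent to solvability for all $B$ and $P$.

In Sect. 4 the variable $z$ is absent and $A$ is fixed, so that only $P$ can be chosen in a counterexample. The answer is then global. Theorem 4.1 gives it for nondegenerate semialgebraic maps with full-dimensional values in $\mathbb R^n$, $n\ge3$. Example 4.1 shows that $n\ge3$ is needed. For instance, if $n\ge3$ and $\|L\|<1$, the Ky Fan inequality holds under the constraint $A(x)=Lx+[-1,1]^n$ exactly when the matrix $L$ is diagonal. If the cube is replaced by a Euclidean ball, it holds for every such $L$.

Condition (T) is in the spirit of the inwardness conditions of Ref. [10]. The construction in Sect. 4 adapts the classical device of pushing the zeros of a vector field to infinity in an open manifold.

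## 2 Preliminaries

A set-valued map is continuous if it is upper and lower semicontinuous (usc and lsc). The map $P$ has open lower sections if $\{(z,x):\eta\in P(z,x)\}$ is open for each $\eta$. A map is acyclic if it is usc and its values are nonempty, compact and acyclic for rational Čech homology. A map between subsets of Euclidean spaces is semialgebraic if its graph is.

We write cl, int, bd and co for closure, interior, boundary and convex hull. For a convex set $S$ and $x\in S$, the tangent cone $T_S(x)$ is the closed cone generated by $S-x$. A convex body is a compact convex subset of $\mathbb R^n$ with nonempty interior.

**Theorem 2.1** (Ref. [11]) *An acyclic map of a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point.*

We write $\deg(f,U)$ for the Brouwer degree at $0$ of $f$ on a bounded open set $U$. It depends only on the restriction of $f$ to $\operatorname{bd}U$.

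**Theorem 2.2** (Hopf) *Let $U\subset\mathbb R^m$, $m\ge2$, be bounded, open and connected. A continuous map $f:\operatorname{bd}U\to\mathbb R^m\setminus\{0\}$ with $\deg(f,U)=0$ has a continuous extension to $\operatorname{cl}U$ without zeros.*

The case of a ball is in Ref. [12]. The general case follows by taking an extension with finitely many zeros and moving them into one ball by a compactly supported homeomorphism of $U$.

**Proposition 2.1** *If $A$ is lsc with convex values in $\mathbb R^n$, then $\{(w,\eta):\eta\in\operatorname{int}A(w)\}$ is open.*

*Proof* Enclose $\eta$ in the interior of a simplex with vertices in $A(w)$. For $w'$ near $w$, the set $A(w')$ contains points near these vertices. Hence it contains a fixed neighborhood of $\eta$. □

We use the Tarski–Seidenberg principle and the following facts (Ref. [13]).

- *Curve selection.* If $S$ is semialgebraic and $\xi\in\operatorname{cl}S$, there is a continuous semialgebraic curve $\gamma$ on $[0,1]$ with $\gamma(0)=\xi$ and $\gamma((0,1])\subset S$.
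- *Monotonicity.* A continuous semialgebraic function on $[0,1]$ is constant or strictly monotone on some interval $[0,\delta]$.
- *Triangulation.* A compact semialgebraic set is semialgebraically homeomorphic to a finite simplicial complex, in such a way that finitely many given semialgebraic subsets correspond to unions of open simplices.

## 3 First Characterization

In this section $A$ is continuous with nonempty closed convex values and $B$ is acyclic. Thus $M$ is compact.

*Example 3.1* Let $E=[0,1]$, $K=[0,1]^2$ and $B(z,x)=\{1-x_1\}$. Let $A(z,x)$ be the segment from $(1,0)$ to $(0,z)$. Put $J(0,0)=0$ and $J(x)=1+x_2$ elsewhere. Since $J$ is lsc and quasiconvex, $P(z,x)=\{\eta:J(\eta)<J(x)\}$ is admissible. The only minimizer of $J$ on $A(z,x)$ is $(1,0)$ if $z>0$, and $(0,0)$ if $z=0$. Neither case is compatible with $z=1-x_1$, so (Q) has no solution.

Condition (T): For each $(z,x)\in M$ and each $\eta\in A(z,x)\setminus\{x\}$,
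$$\eta-x'\in T_{A(z',x')}(x')\quad\text{for all }(z',x')\in M\text{ near }(z,x).$$

Open lower sections would keep the point $\eta$ feasible at nearby states. Condition (T) asks only that the direction toward $\eta$ remain in the tangent cone.

**Theorem 3.1** *If condition (T) holds, then Problem* (Q) *has a solution for every admissible $P$.*

*Proof* Suppose there is no solution. For each $w=(z,x)\in M$ choose $\eta_w\in A(w)\cap P(w)$. Then $\eta_w\ne x$. For all $w'=(z',x')$ in a neighborhood of $w$ in $M$, we have $\eta_w\in P(w')$ and $\eta_w-x'\in T_{A(w')}(x')$. A finite partition of unity gives a continuous map $p:M\to K$ with
$$p(w)\in\operatorname{co}P(w),\qquad v(w):=p(w)-x\in T_{A(w)}(x).$$
By admissibility, $v(w)\ne0$. By compactness, there are continuous linear functionals $\ell_1,\dots,\ell_k$ with $\sum_j\ell_j(v(w))^2>0$ on $M$. Extend each $\ell_j\circ v$ to a continuous function $c_j$ on $E\times K$.

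Let $S(w)$ be the set of maximizers of $\sum_jc_j(w)\ell_j$ on $A(w)$. By Berge's maximum theorem, $S$ is usc with nonempty compact convex values. Theorem 2.1 gives a fixed point $w=(z,x)$ of $B\times S$. Then $w\in M$, and $\sum_jc_j(w)\ell_j$ is nonpositive on $T_{A(w)}(x)$. Its value at $v(w)$ is positive, a contradiction. □

**Theorem 3.2** *Let $E\subset\mathbb R^m$ and $K\subset\mathbb R^n$, and let $A(z,x)=A(z)$ be semialgebraic. The following statements are equivalent:*

(a) *Problem* (Q) *has a solution for every acyclic $B$ and every admissible $P$.*

(b) *Condition (T) holds with $M$ replaced by the graph of $A$.*

*Proof* Theorem 3.1 gives (b) ⇒ (a). Let (b) fail at $(z_0,x_0)$ for some $y\in A(z_0)\setminus\{x_0\}$. Curve selection gives a continuous semialgebraic curve $(z(s),x(s))$ in the graph of $A$, starting at $(z_0,x_0)$, such that
$$y-x(s)\notin T_{A(z(s))}(x(s)),\qquad s>0.\tag{1}$$
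In particular $y\notin A(z(s))$, and so $z(s)\ne z_0$, for $s>0$. By monotonicity we may shorten and reparametrize the curve so that $|z(s)-z_0|=s$ and $x(s)\ne y$ for $s\in[0,\delta]$.

Let $I_s$ be the segment $[x(s),y]$ and put $r(z)=\min\{|z-z_0|,\delta\}$. Define
$$J(z,y)=0,\qquad J(z,x)=1+r(z)\operatorname{dist}(x,I_{r(z)})\quad(x\ne y).$$
The function $J$ is lsc, continuous in $z$ and quasiconvex in $x$. Hence $P(z,x)=\{\eta:J(z,\eta)<J(z,x)\}$ is admissible.

By (1), $I_s\cap A(z(s))=\{x(s)\}$ for $s>0$. So the only minimizer of $J(z(s),\cdot)$ on $A(z(s))$ is $x(s)$ if $s>0$, and $y$ if $s=0$.

Choose a continuous $g:K\to[0,\delta]$ with $g(y)=\delta$ and $g=0$ on $x([0,\delta])$. Put $B(z,x)=\{z(g(x))\}$. At a solution of (Q), $g(x)=0$ would force $x=y$, and $g(x)>0$ would force $x\in x([0,\delta])$. Both contradict the choice of $g$. □

**Corollary 3.1** *Let $X=\mathbb R^n$.*

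(i) *If no value of $A$ has a nondegenerate segment in its boundary, then* (Q) *has a solution for every admissible $P$.*

(ii) *Let $C\subset\mathbb R^n$ be any nonempty compact convex set, $E$ the closed unit ball, $K=E+C$ and $A(z)=z+C$. Then* (Q) *has a solution for all acyclic $B$ and admissible $P$ if and only if $\operatorname{bd}C$ contains no nondegenerate segment.*

*Proof* (i) If $x\ne\eta$ belong to $A(z,x)$, their midpoint is interior to $A(z,x)$. By Proposition 2.1, $(x'+\eta)/2\in A(z',x')$ for $(z',x')$ near $(z,x)$. Thus (T) holds.

(ii) Sufficiency follows from (i). A segment $[x_0,y]\subset\operatorname{bd}C$ with $x_0\neq y$ lies in a supporting hyperplane, with outer unit normal $\nu$, say. The curve $z(s)=-s\nu$, $x(s)=x_0-s\nu$ satisfies (1). The rest of the preceding proof applies unchanged. □

*Remark 3.1* In these counterexamples the sets $\{x:\eta\notin P(z,x)\}$ are closed and convex. Hence every hypothesis of [Ref. [1], Corollary 3.2] holds except one: joint closedness in $(z,x,\eta)$ is weakened to closedness in $(z,x)$ for each $\eta$.

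## 4 Second Characterization

From now on there is no variable $z$, the set $K$ lies in $\mathbb R^n$, and $A:K\to2^K$ is a continuous map whose values are convex bodies. We call $A$ *universal* if (Q) has a solution for every admissible $P:K\to2^K$. Put
$$M^\circ=\{x\in K:x\in\operatorname{int}A(x)\},\qquad\Sigma=M\setminus M^\circ.$$
By Proposition 2.1, $M^\circ$ is open in $\mathbb R^n$ and $\Sigma$ is compact.

For $x\in M$ let
$$N(x)=\{\nu:\langle\nu,\eta-x\rangle\le0\ \ \forall\eta\in A(x)\}.$$
Then $N(x)=\{0\}$ exactly when $x\in M^\circ$. Since $A$ is lsc, $N$ has a closed graph. Let $\Sigma_c$ be the set of $x\in\Sigma$ for which $N(x)$ is not a ray. On $\Sigma\setminus\Sigma_c$, the unit vector $\nu(x)\in N(x)$ is unique and depends continuously on $x$.

Proposition 2.1 and a partition of unity give a continuous map $a$ with $a(x)\in\operatorname{int}A(x)$ on $K$. Its values can be prescribed in $\operatorname{int}A(x)$ at finitely many points. We have
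$$\langle\nu,a(x)-x\rangle<0\qquad(x\in\Sigma,\ 0\ne\nu\in N(x)).\tag{2}$$

A *region* is an open subset $\Omega$ of $\mathbb R^n$ with $\Omega\subset M$ and $\operatorname{bd}\Omega\subset\Sigma$. Its *degree* is $d(\Omega)=\deg(a-\mathrm{id},\Omega)$. By (2), it does not depend on $a$.

A *choice* is any function $y$ on $\Sigma$ with $y(\xi)\in A(\xi)\setminus\{\xi\}$. A region $\Omega$ is *$y$-tight* if there are vectors $\mu(x)\in N(x)\setminus\{0\}$, $x\in\operatorname{bd}\Omega$, such that, for every $\xi\in\operatorname{bd}\Omega$,
$$\langle\mu(x),y(\xi)-x\rangle\le0\quad\text{for all }x\in\operatorname{bd}\Omega\text{ near }\xi.\tag{3}$$
No continuity of $y$ or $\mu$ is required.

Condition (D): For every choice $y$ there is a $y$-tight region of nonzero degree.

We call a semialgebraic $A$ *nondegenerate* if
$$\dim\Sigma\le n-1,\qquad\dim\Sigma_c\le n-2.$$
For example, let $A(x)=\{\eta\in\mathbb R^n:g_j(x,\eta)\le0,\ j=1,\dots,l\}$ satisfy Slater's condition, with each $g_j$ semialgebraic, $C^1$ and convex in $\eta$. Then $A$ is nondegenerate if, at each point of $\Sigma$, the gradients of the active functions $x\mapsto g_j(x,x)$ are linearly independent.

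In the next three lemmas, $A$ is semialgebraic and nondegenerate, and $n\ge3$. Triangulate a cube containing $K$ in its interior, compatibly with $M$, $\Sigma$ and $\Sigma_c$. Call the images of the open simplices *cells*. The $n$-cells are open and their union is dense in the cube. Each $(n-1)$-cell interior to the cube is a face of exactly two $n$-cells, its *sides*. The set $M^\circ$ has finitely many components $\Omega_1,\dots,\Omega_r$. Each of them is a region and a union of cells.

A *wall* is an $(n-1)$-cell contained in $\Sigma$. By nondegeneracy, each wall is open in $\Sigma$ and misses $\Sigma_c$. Balls and local degrees in a wall refer to a fixed homeomorphism of the wall with $\mathbb R^{n-1}$. Given a choice $y$, we say that a wall $w$ *leaks at* $\xi\in\operatorname{cl}w$ if
$$\xi\in\operatorname{cl}\{x\in w:\langle\nu(x),y(\xi)-x\rangle>0\}.$$

**Lemma 4.1** *Let $I\subset\{1,\dots,r\}$ and $U=\bigcup_{i\in I}\Omega_i$. Then $\Omega_I=\operatorname{int}\operatorname{cl}U$ is a region of degree $\sum_{i\in I}d(\Omega_i)$. Its boundary is the union of the closures of the walls with exactly one side in $U$. If none of these walls leaks, then $\Omega_I$ is $y$-tight.*

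*Proof* The set $R=\operatorname{cl}U$ is the union of the closures of the $n$-cells in $U$, and $\operatorname{bd}\Omega_I=\operatorname{bd}R$. Off the $(n-2)$-skeleton, $\operatorname{bd}R$ consists of the $(n-1)$-cells with exactly one side in $U$. Such a cell lies in $M$ but not in $M^\circ$, so it is a wall.

A small open ball about a point of $\operatorname{bd}R$ meets both $\operatorname{int}R$ and the complement of $R$. It remains connected when the $(n-2)$-skeleton is removed, so it meets one of these walls. This proves the description of the boundary. The degree formula follows by excision, since $\Omega_I\setminus U\subset\Sigma$.

For $x\in\operatorname{bd}\Omega_I$, let $\mu(x)$ be a limit of vectors $\nu(x_j)$, where $x_j\to x$ within one of these walls. Then $\mu(x)$ is a unit vector in $N(x)$. Suppose none of the walls leaks. Each $\xi\in\operatorname{bd}\Omega_I$ then has an open neighborhood in which $\langle\nu(x),y(\xi)-x\rangle\le0$ on all of them. Passing to the limit gives (3). □

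**Lemma 4.2** *Let $O$ be a relatively open subset of a wall. Let $\gamma:[0,1]\to\mathbb R^n$ be continuous, with $\gamma((0,1])\subset O$ and $\xi=\gamma(0)\notin O$. Let $g_0:O\to\mathbb R^{n-1}\setminus\{0\}$ be continuous, and let $k\in\mathbb Z$. Then there is a continuous map $g:O\to\mathbb R^{n-1}$ such that:*

(i) *$g$ has exactly one zero, and its local degree there is $k$;*

(ii) *$g=g_0$ outside a set $H\subset O$ for which $H\cup\{\xi\}$ is compact.*

*Proof* Put $q_j=\gamma(1/j)$. Take a closed ball $D\subset O$ centered at $q_1$, and an interior point $q$ of $D$ different from all $q_j$. Take small disjoint closed balls about $q$ and $q_1$ in the interior of $D$. On them define maps that vanish only at the centers, with local degrees $k$ and $-k$.

The rest of the interior of $D$ is connected, because $n-1\ge2$. With the values $g_0$ on the boundary of $D$, the degree on this set is zero. Theorem 2.2 therefore gives a continuous $g_1:O\to\mathbb R^{n-1}$ that equals $g_0$ outside $D$ and vanishes only at $q$ and $q_1$, with local degree $k$ at $q$.

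Take a connected open neighborhood in $O$ of $\gamma([1/(j+1),1/j])$, lying within distance $1/j$ of this set, and remove $q$ from it. The resulting manifold $U_j$ is still connected. So there is a homeomorphism $h_j$ of $O$, with compact support in $U_j$, such that $h_j(q_{j+1})=q_j$. Put $g_{j+1}=g_j\circ h_j$. The zeros of $g_{j+1}$ are $q$ and $q_{j+1}$.

The supports of the $h_j$ converge to $\xi\notin O$. Hence the sequence $(g_j)$ is eventually constant near each point of $O$, and its limit $g$ is continuous. Since $q_j\to\xi$, the only zero of $g$ is $q$, and $g=g_1$ near $q$. Let $H$ be the union of $D$ and the supports. □

**Lemma 4.3** *Let $y$ be a choice for which every $y$-tight region has degree zero. Then there are a finite set $\Lambda\subset\Sigma$ and a continuous map $\tau:K\setminus\Lambda\to\mathbb R^n$ such that:*

(i) *$\tau(x)\notin N(x)$ for all $x\in M\setminus\Lambda$;*

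(ii) *for each $\xi\in\Lambda$, $\langle\tau(x),y(\xi)-x\rangle>0$ for all $x\in K\setminus\Lambda$ near $\xi$.*

*Proof* We change the field $a-\mathrm{id}$ on the leaking walls so that its degree on every $\Omega_i$ becomes zero.

*Step 1: the amount of change on each wall.* Orient the $n$-cells as $\mathbb R^n$ is oriented, and orient the walls arbitrarily. The sum of the $n$-cells in $\Omega_i$ has as its boundary a cycle $\sum_w\varepsilon_{iw}w$, where $w$ runs over the walls and $\varepsilon_{iw}\in\{0,\pm1\}$.

Label an $n$-cell by $i$ if it lies in $\Omega_i$, and by $0$ if it lies in none of these sets. Form a graph on $\{0,\dots,r\}$ with one edge for each leaking wall whose sides have different labels. If $I$ is a component of this graph and $0\notin I$, then $\Omega_I$ is $y$-tight by Lemma 4.1. Hence $\sum_{i\in I}d(\Omega_i)=0$.

It follows that there are integers $k_w$, equal to zero for nonleaking walls, such that
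$$d(\Omega_i)+\sum_w\varepsilon_{iw}k_w=0,\qquad i=1,\dots,r.\tag{4}$$
Indeed, take a rooted spanning tree of each component, with root $0$ in the component containing $0$, and solve (4) from the leaves toward the root. At a root other than $0$ the equation holds automatically, because the degrees in that component sum to zero and each edge has opposite coefficients at its two ends.

*Step 2: the initial field.* For each leaking wall $w$, fix a point $\xi_w$ at which it leaks. Let $\Lambda$ be the set of these points, and write $u_\xi(x)=y(\xi)-x$.

Choose $a$ with $a(\xi)$ so close to $y(\xi)$ that $t_0=a-\mathrm{id}$ satisfies $\langle t_0(\xi),u_\xi(\xi)\rangle>0$ for all $\xi\in\Lambda$. Choose disjoint closed Euclidean balls $V_\xi$ centered at these points, so small that $\langle t_0,u_\xi\rangle>0$ on $K\cap V_\xi$ and $u_\xi\neq0$ on $V_\xi$. Fix a continuous basis of the hyperplanes $u_\xi(x)^\perp$ over $V_\xi$. By (2), $t_0(x)\notin N(x)$ on $\Sigma$.

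*Step 3: the change on a wall.* Let $w$ be a leaking wall and $\xi=\xi_w$. Put
$$O_w=\{x\in w\cap\operatorname{int}V_\xi:\langle\nu(x),u_\xi(x)\rangle>0\}.$$
This set is semialgebraic and open in $\Sigma$, and $\xi\in\operatorname{cl}O_w$. Also $\xi\notin O_w$, since $y(\xi)\in A(\xi)$. Curve selection gives a curve as in Lemma 4.2.

For $x\in O_w$, each vector of $\mathbb R^n$ is uniquely a sum $g+s\nu(x)$ with $g\in u_\xi(x)^\perp$. Using the basis from Step 2, we regard $(g,s)\in\mathbb R^{n-1}\times\mathbb R$ as its coordinates. In these coordinates
$$N(x)=\{g=0,\ s\ge0\},\qquad\{v:\langle v,u_\xi(x)\rangle>0\}=\{s>0\}.\tag{5}$$
Thus $t_0=(g_0,s_0)$ on $O_w$, with $s_0>0$ and $g_0\ne0$.

Apply Lemma 4.2 to $g_0$, with an integer $k$ to be fixed in Step 4. We obtain a map $g$ with a single zero $q$. Take a closed ball $D_w\subset O_w$ centered at $q$. Take a continuous function $s$ on $O_w$ with $s(q)<0$ and $s=s_0$ outside the interior of $D_w$.

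Define $t=(g,s)$ on each $O_w$, and $t=t_0$ on the rest of $\Sigma\setminus\Lambda$. By Lemma 4.2(ii), the change in $O_w$ is confined to a subset that is closed in $\Sigma\setminus\Lambda$. So $t$ is continuous. By (5),
$$t(x)\notin N(x),\qquad x\in\Sigma\setminus\Lambda.\tag{6}$$

*Step 4: the degree.* Take slightly larger concentric closed balls $D'_w\subset O_w$. Let $\chi:\Sigma\to[0,1]$ be continuous, equal to $1$ on the balls $D_w$ and to $0$ outside the interiors of the balls $D'_w$. The field $\tilde t=\chi t+(1-\chi)t_0$ is defined and continuous on all of $\Sigma$.

Let $Y_\xi$ be the compact set obtained from $\Sigma\cap V_\xi$ by removing the interiors of the balls $D_w$. It contains $\xi$, and
$$\langle\tilde t,u_\xi\rangle>0\text{ on }Y_\xi,\qquad\langle t,u_\xi\rangle>0\text{ on }Y_\xi\setminus\{\xi\},\qquad\tilde t=t\text{ on }\Sigma\setminus\textstyle\bigcup_\xi Y_\xi.\tag{7}$$
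In particular, $\tilde t$ has no zero on $\Sigma$.

The fields $\tilde t$ and $t_0$ agree on the boundary of $D'_w$. Gluing two copies of $D'_w$, one carrying each field, gives a map from an $(n-1)$-sphere into $\mathbb R^n\setminus\{0\}$. Orient the sphere by the orientation of $w$ on the copy carrying $\tilde t$.

In the coordinates $(g,s)$, this map meets the ray $\{g=0,\ s<0\}$ only at the point $q$ of that copy. The coordinate frame is homotopic on $D'_w$ to a constant frame. So the map has degree $\pm k$, with a sign that depends only on the fixed orientations. We choose $k$ so that this degree is $k_w$.

The degree of a field on $\Omega_i$ is the class of its image of the cycle $\sum_w\varepsilon_{iw}w$ in $H_{n-1}(\mathbb R^n\setminus\{0\})=\mathbb Z$. Therefore, by (4),
$$\deg(\tilde t,\Omega_i)=\deg(t_0,\Omega_i)+\sum_w\varepsilon_{iw}k_w=0.$$

*Step 5: extension.* By Theorem 2.2, applied to each $\Omega_i$, the field $\tilde t$ extends continuously to $M$ without zeros. Extend it further to $K$ by Tietze's theorem.

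Choose disjoint relatively open sets $W_\xi\subset K$ with $Y_\xi\subset W_\xi$ and $\langle\tilde t,u_\xi\rangle>0$ on $W_\xi$. By (7), $\langle t,u_\xi\rangle>0$ on $(\Sigma\cap W_\xi)\setminus\{\xi\}$, which is closed in $W_\xi\setminus\{\xi\}$. Extend $t$ from this set to a continuous field $t'$ on $W_\xi\setminus\{\xi\}$. Likewise extend $\langle t,u_\xi\rangle$ to a positive continuous function $\lambda$. Then
$$t_\xi=t'+\big(\lambda-\langle t',u_\xi\rangle\big)\,u_\xi/|u_\xi|^2$$
extends $t$ and satisfies $\langle t_\xi,u_\xi\rangle>0$.

Let $\rho_\xi:K\to[0,1]$ be continuous, equal to $1$ on $Y_\xi$, with support in $W_\xi$. Put $\tau=\rho_\xi t_\xi+(1-\rho_\xi)\tilde t$ on $W_\xi\setminus\{\xi\}$, and $\tau=\tilde t$ outside the sets $W_\xi$.

The field $\tau$ is continuous, and $\langle\tau,u_\xi\rangle>0$ on $W_\xi\setminus\{\xi\}$. This proves (ii), and it shows that $\tau$ has no zero in $M^\circ$. By (7), $\tau=t$ on $\Sigma\setminus\Lambda$. Now (6) gives (i). □

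**Theorem 4.1** *Let $K\subset\mathbb R^n$ be compact and convex, and let $A:K\to2^K$ be a continuous map whose values are convex bodies. Consider the following statements:*

(a) *Condition (D) holds.*

(b) *$A$ is universal.*

(c) *For every Ky Fan function $\varphi$ on $K\times K$ there is $x_0\in A(x_0)$ with $\varphi(x_0,\eta)\ge0$ for all $\eta\in A(x_0)$.*

*Then* (a) ⇒ (b) ⇒ (c). *If $A$ is semialgebraic and nondegenerate and $n\ge3$, the three statements are equivalent.*

*Proof* (a) ⇒ (b). Suppose (Q) has no solution for some admissible $P$. Select $y(\xi)\in A(\xi)\cap P(\xi)$ for $\xi\in M$. Since $y(\xi)\ne\xi$, there is a $y$-tight region $\Omega$ with $d(\Omega)\ne0$.

For each $\xi\in\operatorname{cl}\Omega$, take a neighborhood on which $y(\xi)\in P(x)$. We require it to miss $\operatorname{bd}\Omega$ if $\xi\in\Omega$, and to be small enough for (3) if $\xi\in\operatorname{bd}\Omega$. A finite partition of unity gives a continuous selection $p$ of $\operatorname{co}P$ on $\operatorname{cl}\Omega$, with $\langle\mu(x),p(x)-x\rangle\le0$ on $\operatorname{bd}\Omega$.

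By admissibility, $p-\mathrm{id}$ has no zero on $\operatorname{cl}\Omega$. By (2), the linear homotopy from $p-\mathrm{id}$ to $a-\mathrm{id}$ has no zero on $\operatorname{bd}\Omega$. Hence $d(\Omega)=0$, a contradiction.

(b) ⇒ (c). Take $P(x)=\{\eta:\varphi(x,\eta)<0\}$.

(c) ⇒ (a), under the additional assumptions. If (D) fails, take $y$, $\Lambda$ and $\tau$ as in Lemma 4.3. Define
$$P(x)=\begin{cases}\{\eta\in K:\langle\tau(x),\eta-x\rangle>0\},&x\in K\setminus\Lambda,\\ \{y(x)\},&x\in\Lambda.\end{cases}$$
Each $P(x)$ is convex and omits $x$. The lower sections of $P$ are open, by the continuity of $\tau$ and Lemma 4.3(ii). So the function $\varphi$, equal to $-1$ if $\eta\in P(x)$ and to $0$ otherwise, is a Ky Fan function.

For $x\in M\setminus\Lambda$, the set $A(x)\cap P(x)$ is nonempty by Lemma 4.3(i). For $x\in\Lambda$, it contains $y(x)$. Thus (c) fails. □

In the construction, walls that share a point $\xi\in\Lambda$ must all use the same $y(\xi)$. This is why (D) is stated in terms of choices. They can be eliminated when the components of $M^\circ$ do not touch.

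**Corollary 4.1** *Let $A$ be semialgebraic and nondegenerate, let $n\ge3$, and let the sets $\operatorname{cl}\Omega_i$ be pairwise disjoint. Put $\Gamma_i=\operatorname{bd}\operatorname{cl}\Omega_i$. Then $A$ is universal if and only if there is $i$ with $d(\Omega_i)\ne0$ such that, for all $\xi\in\Gamma_i$ and $\eta\in A(\xi)\setminus\{\xi\}$,*
$$\langle\nu(x),\eta-x\rangle\le0\quad\text{for all }x\in\Gamma_i\setminus\Sigma_c\text{ near }\xi.\tag{8}$$

*Proof* If such an $i$ exists, Lemma 4.1 with $I=\{i\}$ gives (D).

Otherwise, for each $i$ with $d(\Omega_i)\ne0$, let (8) fail at $(\xi_i,\eta_i)$. The points $\xi_i$ are distinct, so there is a choice with $y(\xi_i)=\eta_i$. A region $\Omega$ contains every $\Omega_i$ that it meets, and $d(\Omega)$ is the sum of their degrees. So, if $d(\Omega)\ne0$, then $\Omega$ contains some $\Omega_i$ of nonzero degree.

Each point of $\Gamma_i$ is a limit of points outside $M$, because $\Sigma$ is nowhere dense and the closures are disjoint. Hence $\Gamma_i\subset\operatorname{bd}\Omega$, and (3) fails at $\xi_i$. Thus (D) fails. □

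**Corollary 4.2** *Let $n\ge3$. Let $C\subset\mathbb R^n$ be a full-dimensional polytope with facets $C_j$ and outer unit normals $e_j$. Let $f:\mathbb R^n\to\mathbb R^n$ be a semialgebraic contraction, and suppose $A(x)=f(x)+C\subset K$ for all $x\in K$. Then $A$ is universal if and only if, for each $j$, the function $\langle e_j,f(\cdot)\rangle$ is constant on $M_j=\{x:x-f(x)\in C_j\}$.*

*If $f(x)=Lx$ with $\|L\|<1$, this means that every $e_j$ is an eigenvector of $L^{\mathsf T}$. For $C=[-1,1]^n$, it means that $L$ is diagonal.*

*Proof* The map $h=\mathrm{id}-f$ is a semialgebraic homeomorphism of $\mathbb R^n$. For $c\in C$, the contraction $f+c$ maps $K$ into $K$, so $h^{-1}(c)\in K$. Thus $M=h^{-1}(C)$ and $A$ is nondegenerate. The set $M^\circ=h^{-1}(\operatorname{int}C)$ is connected. Taking $a=f+c$ with $c\in\operatorname{int}C$ shows that its degree is $\pm1$. It remains to examine (8) on $\Sigma$.

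On $M_j$, the functions $\langle e_j,f(x)\rangle$ and $\langle e_j,x\rangle$ differ by a constant. Suppose they are constant for each $j$. If $x\in M_j\setminus\Sigma_c$ is close enough to $\xi\in\Sigma$, then $\xi\in M_j$. Hence $\langle e_j,\eta-x\rangle=\langle e_j,\eta-\xi\rangle\le0$ for $\eta\in A(\xi)$, which is (8).

Suppose instead that $b(c)=\langle e_j,h^{-1}(c)\rangle$ is not constant on $C_j$. Take $c_1,c_2$ in the relative interior of $C_j$ with $b(c_1)>b(c_2)$. Let $c_0$ be the last point of $[c_1,c_2]$ at which $b=b(c_1)$. Put $\xi=h^{-1}(c_0)$ and take $\eta\ne\xi$ in $f(\xi)+C_j$. For $x=h^{-1}(c)$ with $c\in(c_0,c_2]$, we get $\langle e_j,\eta-x\rangle=b(c_0)-b(c)>0$. So (8) fails.

If $f=L$, the affine hull of $M_j$ is a hyperplane with normal $e_j-L^{\mathsf T}e_j$. The function $\langle e_j,\cdot\rangle$ is constant on it exactly when this normal is a multiple of $e_j$. □

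In the plane, a leak may be able to change the degree in only one direction. The next example uses this to show that $n\ge3$ cannot be omitted from Theorem 4.1.

*Example 4.1* Let $K\subset\mathbb R^2$ be the closed disc of radius $2$ about the origin. Put $e=(1,0)$ and $m(x)=(x_1,\,x_2(1-2x_1))$. For $|x|\le1$ let
$$A(x)=\{\eta:\ |\eta-x|\le1,\ \ \langle m(x),\eta-x\rangle+|x-e|^2|\eta-x|^2\le1-|x|^2\},$$
and let $A(x)=A(x/|x|)$ for $|x|>1$.

On the unit circle, $\langle m(x),x\rangle=1-2x_1x_2^2>0$. So Slater's condition holds, and $A$ is a continuous semialgebraic map whose values are convex bodies. Also $M$ is the closed unit disc, $\Sigma$ is the unit circle, and $N(x)$ is the ray through $m(x)$ for $x\in\Sigma$. Thus $A$ is nondegenerate, and the open unit disc is the only nonempty region.

Write $x_\theta=(\cos\theta,\sin\theta)$. Then
$$\langle m(x_\theta),(1,\sigma)-x_\theta\rangle=-\sigma\theta+O(\theta^2).\tag{9}$$
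Hence (D) fails for any choice with $y(e)=(1,1)$.

Nevertheless, $A$ is universal. Suppose that $P$ is admissible and that $y(x)\in A(x)\cap P(x)$ for all $x\in M$. By symmetry, assume that the second coordinate of $y(e)$ is nonnegative. Take a continuous selection $p$ of $\operatorname{co}P$ on $M$. Let $\omega(\theta)$ be a continuous determination of the angle from $m(x_\theta)$ to $p(x_\theta)-x_\theta$. The field $p-\mathrm{id}$ has no zero in the disc, while $m$ has winding number one. So $\omega(\theta+2\pi)=\omega(\theta)-2\pi$.

For $\eta\in P(x_\theta)$, let $\psi(\theta,\eta)$ be the angle from $m(x_\theta)$ to $\eta-x_\theta$ that differs from $\omega(\theta)$ by less than $\pi$. It is continuous in $\theta$ on the open set where it is defined. Since $x_\theta\notin\operatorname{co}P(x_\theta)$,
$$|\psi(\theta,\eta)-\psi(\theta,\eta')|<\pi,\qquad\eta,\eta'\in P(x_\theta).\tag{10}$$

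For $0<\theta<2\pi$ we have $\langle m(x_\theta),y(x_\theta)-x_\theta\rangle<0$. So $\psi(\theta,y(x_\theta))\in(\pi/2,3\pi/2)+2\pi k(\theta)$ for an integer $k(\theta)$. By (10), $k$ is locally constant, and we may assume $k=0$ on $(0,2\pi)$.

For small $\theta>0$ we also have $\langle m(x_\theta),y(e)-x_\theta\rangle<0$. This follows from (9) if the first coordinate of $y(e)$ is $1$, and from continuity otherwise. By (10), $\psi(0,y(e))\in[\pi/2,\pi]$. Hence $\psi(2\pi,y(e))\le-\pi$. For $\theta$ slightly below $2\pi$ this contradicts (10), because $\psi(\theta,y(x_\theta))>\pi/2$.

*Remark 4.1* We make no claim about the necessity of (D) for maps that are not semialgebraic or are degenerate. For those maps Theorem 4.1 gives sufficiency only.

## References

1. Sach, P.H., Tuan, L.A.: Existence results for set-valued vector quasiequilibrium problems. J. Optim. Theory Appl. **133**, 229–240 (2007)
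2. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
3. Shafer, W., Sonnenschein, H.: Equilibrium in abstract economies without ordered preferences. J. Math. Econ. **2**, 345–348 (1975)
4. Yannelis, N.C., Prabhakar, N.D.: Existence of maximal elements and equilibria in linear topological spaces. J. Math. Econ. **12**, 233–245 (1983)
5. Aubin, J.P.: Optima and Equilibria. Springer, Berlin (1993)
6. Cotrina, J., Hantoute, A., Svensson, A.: Coerciveness condition for quasi-equilibrium problems. arXiv:1901.09116 (2019)
7. Cubiotti, P.: Existence of solutions for lower semicontinuous quasiequilibrium problems. Comput. Math. Appl. **30**, 11–22 (1995)
8. Castellani, M., Giuli, M., Pappalardo, M.: A Ky Fan minimax inequality for quasiequilibria on finite-dimensional spaces. J. Optim. Theory Appl. **179**, 53–64 (2018)
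9. Castellani, M., Giuli, M.: Existence of quasiequilibria in metric vector spaces. J. Math. Anal. Appl. **484**, 123751 (2020)
10. Halpern, B.R., Bergman, G.M.: A fixed-point theorem for inward and outward maps. Trans. Am. Math. Soc. **130**, 353–358 (1968)
11. Park, S.: Some coincidence theorems on acyclic multifunctions and applications to KKM theory. In: Tan, K.-K. (ed.) Fixed Point Theory and Applications, pp. 248–277. World Scientific, Singapore (1992)
12. Milnor, J.W.: Topology from the Differentiable Viewpoint. University Press of Virginia, Charlottesville (1965)
13. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
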